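# Nearly Tight Uniform Generalization Bounds for Adversarial Learning of Frobenius-Bounded Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering arguments for adversarial metric learning lose a factor $\sqrt d$, where $d$ is the input dimension. We determine when this loss is necessary for Mahalanobis matrices of rank at most $k$ and Frobenius norm at most one, on data of bounded Euclidean norm. Suppose that an $\ell_r$ attack with $2<r\le\infty$ moves the difference of a pair by Euclidean distance at most $\rho\le1$. For losses such as the hinge and logistic losses, the worst-case uniform generalization gap on $n$ samples is, up to powers of $\log n$ and constants depending on $r$,
$$\frac{1+\min\{\rho^2\sqrt d,\ \rho\sqrt k,\ \rho^{3/2}n^{1/4}\}}{\sqrt n}.$$
For this class the factor $\sqrt d$ is therefore attained, and the best dimension-free rate is $n^{-1/4}$. The larger Euclidean attack of the same radius costs only a logarithm. We also give nearly matching bounds for interpolation with squared hinge losses. The lower bounds make the perturbation act as a probabilistically checkable proof, which the metric verifies.

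## 1 Introduction

Adversarial metric learning seeks a distance that remains reliable when both members of a pair are perturbed. Wen et al. [2023] gave generalization bounds for this task by covering the perturbation ball, which multiplies the usual $n^{-1/2}$ rate by $\sqrt d$. They also suggested, in their Remark 1 and their experiments, that a low-dimensional embedding reduces this cost. We ask how far their reduction can be improved and what a small embedding gains. We answer both questions for Frobenius-bounded Mahalanobis matrices, a standard class whose unperturbed rate is dimension-free [Cao et al., 2016].

A lower bound faces two obstacles. First, the loss, the attack set and the quadratic form of the model are prescribed, so none of them can be designed to hide information. Second, the attack is harmless to first order: its leading contribution has dimension-free complexity. Any dependence on dimension must come from the adversary's search among exponentially many perturbations.

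We put that search to work. The metric stores many encoded messages, and a data point names one message and one bit of it. The adversary can increase the distance past a threshold only by supplying a proof that this bit is set. Our contributions, for the class above and $\rho\le1$, are as follows.

- For $2<r\le\infty$ and hinge-like losses, we determine the uniform generalization gap jointly in $n,d,k,\rho$, up to logarithms. For constant $\rho$ and $n\ge k^2$, the adversary costs a factor $\widetilde\Theta(\sqrt k)$. Taking $k=d$ shows that the covering reduction is tight already for linear embeddings.
- For $r=2$ the cost is $O(\log n)$, although the Euclidean ball contains all the other attack sets with the same $\rho$.
- For $r>2$ and squared hinge losses, the optimistic rate $\widetilde O(1/n)$ also deteriorates. In high dimension, an interpolating metric can have risk $\widetilde\Omega(n^{-1/2})$.

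| Attack | Reference | Analysis tool | Learning bound |
|---|---|---|---|
| None | Cao et al. (2016) | Rademacher complexity | $O(1/\sqrt n)$ |
| $\ell_r$, $r\ge2$ | Reduction of Wen et al. (2023) | Covering the attack set | $\widetilde O(\sqrt{d/n})$ |
| $\ell_r$, $r>2$ | Theorems 2 and 3 | Proofs of proximity, sampling | $\widetilde\Theta(\min\{\sqrt{k/n},n^{-1/4}\})$ |
| $\ell_2$ | Theorem 4 | Duality | $O(\log n/\sqrt n)$ |

Table 1: Uniform generalization gap of Frobenius-bounded metrics, for attacks with $\rho=1$.

## 2 Related Work

**Adversarial Generalization.** Yin et al. [2019] and Awasthi et al. [2020] proved dimension-dependent lower bounds on the adversarial Rademacher complexity of linear classifiers. For Euclidean-bounded weights, their extra term has order $\rho/\sqrt n$, so it is harmless when $\rho\le1$. The factor studied here is a separate one. It appears in the covering argument of Mustafa et al. [2022], which Wen et al. [2023] extend to pairs. Xiao et al. [2024] state network bounds with logarithmic dimension dependence, in terms of entrywise $\ell_1$ norms of the weights. Those norms grow with the dimension on our class. Montasser et al. [2019] separate robust from standard uniform convergence using specially constructed classes.

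**Codes and Checkable Proofs.** The closest lower-bound idea is due to Feldman [2016], who uses error-correcting codes to design convex losses with slow uniform convergence. Here the loss is given, and the decoder must be built into a norm-bounded quadratic form. For this we use PCPs of proximity, also called assignment testers [Ben-Sasson et al., 2006; Dinur and Reingold, 2006]. Fischer and Fortnow [2006] used them for an unconditional separation in property testing. Awasthi et al. [2019] relate attacks on quadratic classifiers to computationally hard optimization. Our lower bounds are statistical and need no complexity assumption.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the Frobenius and spectral norms. Entrywise multiplication is $\odot$. The letter $C$ denotes absolute constants, and $c$ denotes positive constants whose dependence is stated in each theorem. The absolute constant $a\ge1$ is the exponent in fact (F2) of Appendix A. Throughout, $n\ge2$ and $1\le k\le d$.

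### 3.2 Adversarial Metric Learning

The samples $(x_i,y_i)_{i\le n}$ are independent draws from a distribution $\mathcal P$ with $\|x\|\le1/2$. An embedding $W\in\mathbb R^{k\times d}$ defines the squared distance $(x-x')^TM(x-x')$, where $M=W^TW$. The hypothesis class is
$$\mathcal M_k=\{M\succeq0:\ \operatorname{rank}M\le k,\ \|M\|_F\le1\}.$$

Each member of a pair is perturbed within an $\ell_r$ ball of radius $\varepsilon$, where $2\le r\le\infty$. The difference $z=x-x'$ is thus perturbed within $K=\{\theta:\|\theta\|_r\le2\varepsilon\}$. We always assume that the Euclidean radius of $K$ satisfies
$$\rho:=2\varepsilon d^{1/2-1/r}\in(0,1].$$
Define
$$D_M^+(z)=\max_{\theta\in K}(z+\theta)^TM(z+\theta),\qquad D_M^-(z)=\min_{\theta\in K}(z+\theta)^TM(z+\theta).$$
For a nonincreasing loss $\ell$, the adversarial loss of Wen et al. equals $\ell(1-D_M^+(z))$ when the labels agree, and $\ell(D_M^-(z)-1)$ otherwise. Let $\widetilde{\mathcal E}_n(M)$ be its average over the $n(n-1)$ training pairs, and let $\widetilde{\mathcal E}(M)$ be its expectation. Put
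$$\operatorname{Gap}_n(\mathcal P)=\mathbb E\sup_{M\in\mathcal M_k}\big[\widetilde{\mathcal E}(M)-\widetilde{\mathcal E}_n(M)\big],\qquad
\Gamma=\min\{\rho^2\sqrt d,\ \rho\sqrt k,\ \rho^{3/2}n^{1/4}\}.$$

Let $\mathcal D^\pm=\{D_M^\pm:M\in\mathcal M_k\}$. With independent uniform signs $\sigma_i$, the worst-case Rademacher complexity is
$$\mathfrak R_n(\mathcal G)=\sup_{\|z_i\|\le1}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(z_i).$$
The following reduction is standard [Cao et al., 2016].

**Lemma 1.** *If $\ell$ is nonincreasing and 1-Lipschitz, then $\operatorname{Gap}_n(\mathcal P)\le6\mathfrak R_n(\mathcal D^+)+6\mathfrak R_n(\mathcal D^-)$.*

*Proof.* The empirical risk is an average, over permutations of the sample, of means over $\lfloor n/2\rfloor\ge n/3$ disjoint pairs. Apply Jensen's inequality and symmetrization. Then split the pairs by label agreement and remove $\ell$ by contraction. Finally, adding points cannot decrease an unnormalized Rademacher average. ∎

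All our dimension-dependent lower bounds come from the next result.

**Theorem 1.** *Let $2<r\le\infty$. There are constants $c,B>0$ and an integer $R_0$, depending only on $r$, with the following property. For every integer $R_0\le R\le d$, there are distinct nonzero points $x_1,\dots,x_N$ of norm at most $1/2$ and numbers $t,\Delta$ with*
$$\frac{cR\min\{d,R/\rho^2\}}{\log^{2a}R}\le N\le\frac{R^2}{\rho^2},\qquad \Delta\ge\frac{c\rho^2}{\sqrt R},\qquad 0\le t\le B\Delta\le1.$$
*For every $I\subseteq[N]$ there is $M_I\in\mathcal M_R$ with $\|M_I\|_\sigma\le R^{-1/2}$ such that*

1. *$t+\Delta\le D^+_{M_I}(x_i)\le B\Delta$ for $i\in I$;*
2. *$D^+_{M_I}(x_i)\le t$ for $i\notin I$;*
3. *$D^+_{M_I}(x_i-x_j)\le t$ for all $i,j\in[N]$, including $i=j$.*

The proof is in Appendix A. To interpret the theorem, take $R=d$ and $\rho=1$, and multiply $M_I$ by $\sqrt d$. Under attack, linear maps with $\|W\|_\sigma\le1$ then shatter $\widetilde\Omega(d^2)$ points at constant margin, nearly one per parameter. Without the attack they shatter only $O(d)$.

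## 4 The Generalization Bounds for Frobenius-Bounded Metrics

### 4.1 Non-Euclidean Attacks

**Theorem 2.** *Let $2<r\le\infty$. Let $\ell$ be nonincreasing and 1-Lipschitz, and suppose that for some $\kappa>0$ it satisfies $\ell(s)-\ell(s')\ge\kappa(s'-s)$ whenever $-2\le s\le s'\le1$. Then some distribution $\mathcal P$ has*
$$\operatorname{Gap}_n(\mathcal P)\ge\frac{c}{\sqrt n}\Big(1+\frac{\Gamma}{\log^an}\Big),$$
*where $c$ depends only on $r$ and $\kappa$.*

The proof is in Appendix B. The hinge loss $(1-s)_+$ and the logistic loss both satisfy the assumption.

For the matching upper bound, let $h(v)=\max_{\theta\in K}\langle\theta,v\rangle$ and define the remainder $\Psi_M^\pm$ by
$$D_M^\pm(z)=z^TMz\pm2h(Mz)+\Psi_M^\pm(z).\tag{1}$$
Since $0\le\theta^TM\theta\le\rho^2$ on $K$, we have $0\le\Psi_M^\pm\le\rho^2$.

**Lemma 2.** *Let $2\le r\le\infty$ and $1/n\le\upsilon\le\rho^2$. On any $n$ points of the unit ball, the class $\{\Psi^\pm_M:M\in\mathcal M_k\}$ has an $\ell_\infty$ cover at scale $C\upsilon$ whose log-cardinality is at most*
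$$C\log^3n\cdot\min\Big\{\frac{\rho^4d}{\upsilon^2},\ \frac{\rho^2k}{\upsilon^2},\ \frac{\rho^6}{\upsilon^4}\Big\}.$$

**Theorem 3.** *For $2\le r\le\infty$,*
$$\mathfrak R_n(\mathcal D^\pm)\le C\,\frac{1+\Gamma\log^{5/2}n}{\sqrt n}.$$
*The same bound holds for $\operatorname{Gap}_n(\mathcal P)$, for every $\mathcal P$ and every nonincreasing 1-Lipschitz loss.*

Both proofs are in Appendix C. By McDiarmid's inequality, the supremum defining the gap is within $C\sqrt{\log(2/\delta)/n}$ of its mean with probability $1-\delta$. This gives high-probability versions of Theorems 2 and 3.

**Remark 1.** Theorem 1 of Wen et al., combined with the linear covering bound of Zhang [2002], gives $\widetilde O(\sqrt{d/n})$ for $\mathcal M_d$. Theorem 2 attains this rate when $\rho=1$ and $n\ge d^2$. Norm conversion does not explain the factor $\sqrt d$, because every perturbed input has Euclidean norm at most one.

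**Remark 2.** Up to logarithms, the attack affects the rate only when
$$d>\rho^{-4},\qquad k>\rho^{-2}\qquad\text{and}\qquad n>\rho^{-6}.$$
Reducing the embedding dimension starts to help once $k<\min\{\rho^2d,\rho\sqrt n\}$. For our class, this makes precise the benefit of low-dimensional outputs that Wen et al. proposed.

**Remark 3.** The lower bound has two limits. First, Theorem 3 of Wen et al. uses the constraint $\|W\|_{p,1}\le\Lambda$. For $p=2$ and $\Lambda=1$ this defines a subclass of $\mathcal M_k$, for which we claim only the upper bound. Second, the lower bound concerns uniform convergence, not every learning algorithm. For convex Lipschitz $\ell$ and $k=d$, the adversarial loss is convex and Lipschitz in $M$, so regularization gives excess risk $O(n^{-1/2})$ [Shalev-Shwartz et al., 2010]. Theorem 2 shows that uniform convergence over $\mathcal M_d$ cannot recover this rate.

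### 4.2 Euclidean Attacks

**Theorem 4.** *For $r=2$, we have $\mathfrak R_n(\mathcal D^\pm)\le C\log n/\sqrt n$. The same bound holds for $\operatorname{Gap}_n(\mathcal P)$, for every $\mathcal P$ and every nonincreasing 1-Lipschitz loss.*

The proof is in Appendix D.

**Remark 4.** Let $\rho=1$ and $k\ge\sqrt n$. Shrinking the attack set from the Euclidean ball to its inscribed cube raises the worst-case gap from $\widetilde O(n^{-1/2})$ to $\widetilde\Theta(n^{-1/4})$. The gap therefore depends on the shape of the attack set and is not monotone under inclusion.

### 4.3 Optimistic Bounds

For smooth losses, Wen et al. obtain a rate of order $1/n$ at zero empirical risk. The next result determines the coefficient of $1/n$ for our class.

**Theorem 5.** *Let $2<r\le\infty$, and consider the losses $\ell_b(s)=(b-s)_+^2$ with $b\in[0,1]$.*

1. *For every $b$ and $\mathcal P$, with probability at least $1-\delta$, every $M\in\mathcal M_k$ with $\widetilde{\mathcal E}_n(M)=0$ satisfies*
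$$\widetilde{\mathcal E}(M)\le C\,\frac{(1+\Gamma^2)\log^8n+\log(1/\delta)}{n}.$$
2. *If $\min\{k,\rho\sqrt n\}\ge R_0$, there are $b$ and $\mathcal P$ for which the optimal risk is zero and the following holds. With probability at least $3/4$, some $M\in\mathcal M_k$ has $\widetilde{\mathcal E}_n(M)=0$ and*
$$\widetilde{\mathcal E}(M)\ge\frac{c\,\Gamma^2}{n\log^{2a}n},$$
*where $c$ depends only on $r$.*

The proof is in Appendix E. For $\rho=1$ the resulting rate is $\widetilde\Theta(\min\{k/n,n^{-1/2}\})$.

## 5 Conclusions

For Frobenius-bounded Mahalanobis metrics and $\ell_r$ attacks with $r\ge2$ and $\rho\le1$, we determined the uniform generalization gap up to logarithms. Euclidean attacks are almost free, while every $r>2$ can cost the square root of the embedding dimension. We leave open the range $1\le r<2$ and the exact logarithmic factors. Our hard distributions use only similar pairs, and we do not determine the complexity of dissimilar pairs alone.

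## Appendix A: Proof of Theorem 1

We use three known facts. Boolean values are written as signs, with $+1$ for true.

**(F1)** [Spielman, 1996] For every $m$ there is a code $\operatorname{Enc}$ from subsets of $[m]$ to $\{\pm1\}^{L_0}$, with $m\le L_0\le Cm$, that is computed by a circuit of size $Cm$. Its relative distance is at least an absolute constant $\delta_0>0$. By appending the message, we may assume that each codeword contains it.

**(F2)** [Dinur, 2007, building on Ben-Sasson and Sudan, 2008; see also Goldreich and Meir, 2007] There are absolute constants $a\ge1$ and $\gamma_0\in(0,1]$ with the following property. For every satisfiable circuit $\Phi$ of size $s\ge2$, counting inputs, there is a 3-CNF $\varphi(w,\pi)$ with at most $Cs\log^as$ clauses such that:

- if $\Phi$ accepts $w$, then some $\pi$ satisfies every clause;
- if $w$ has relative Hamming distance at least $\delta$ from every accepted input, then every $\pi$ violates at least a $\gamma_0\delta$ fraction of the clauses.

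This is Dinur's short assignment tester, with each constant-size constraint replaced by a constant number of clauses.

**(F3)** [Vershynin, 2018, Section 4.4] A $p\times p'$ matrix of independent uniform signs has expected spectral norm at most $C(\sqrt p+\sqrt{p'})$.

### A.1 A Quadratic Verifier

Fix $m\ge2$ and let $L=4L_0$. For sets $U,U'\subseteq[m]$ and masks $\xi,\zeta\in\{\pm1\}^{L_0}$, put
$$w=(\xi,\ \xi\odot\operatorname{Enc}(U),\ \zeta,\ \zeta\odot\operatorname{Enc}(U')).$$
We call $u=(u_0,\dots,u_L)=(1,w/\sqrt L)$ a *representation* of $(U,U')$. The masks will keep the spectral norm small.

**Lemma 3.** *There are positive integers $g_1,\dots,g_J$ with sum $G$, where $L\le J\le G\le Cm\log^am$, and a quadratic form $\Pi$ on $\mathbb R^J\times\mathbb R^{L+1}$ with the following properties. Writing $\mu_l=g_l/G$ and $\|v\|_\mu^2=\sum_l\mu_lv_l^2$,*
$$0\le\Pi(v,u)\le\|v\|_\mu^2+\|u\|^2.\tag{2}$$
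*If $u$ represents $(U,U')$, then $\min_{v\in\{\pm1\}^J}\Pi(v,u)$ is zero when $U\cap U'\ne\emptyset$. Otherwise it is at least an absolute constant $\gamma\in(0,1]$.*

*Proof.* Let $\Phi$ accept exactly the words $w$ of the above form with $U\cap U'\ne\emptyset$. It multiplies the paired blocks, reads the two messages, re-encodes them to check validity, and tests intersection. By (F1) it has size $O(m)$.

If $U\cap U'=\emptyset$, reaching an accepted word requires changing one of the two codewords. Hence $w$ has relative distance at least $\delta_1=\delta_0/4$ from every accepted word.

Apply (F2), and repeat the clause list if necessary so that its length $H$ is at least $L$. Give each clause two new slack variables. Let $v\in\mathbb R^J$ list the $L$ input variables, then the proof variables that occur in $\varphi$, then the slack variables. For a clause $e$, let $S_e(v)$ be the sum of its three signed literals and its two slack variables.

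On sign vectors, a satisfied clause admits slack values with $S_e=1$, whereas a violated clause always has $S_e\le-1$. Define
$$42\,\Pi(v,u)=\frac1H\sum_e(S_e(v)-u_0)^2+\sum_{l=1}^L\Big(\frac{v_l}{\sqrt L}-u_l\Big)^2.$$
Let $g_l$ be the number of occurrences of $v_l$ in the sums $S_e$, increased by $\lceil H/L\rceil$ when $l\le L$. Then $G\le7H$. By Cauchy–Schwarz, the right side above is at most $\frac6H\sum_lg_lv_l^2+6\|u\|^2$, which proves (2).

If the sets intersect, take the input variables equal to $w$, together with a valid proof and suitable slack values. This gives $\Pi=0$.

Now suppose that the sets are disjoint and $v$ is a sign vector. If $(v_l)_{l\le L}$ differs from $w$ in at least a $\delta_1/2$ fraction of places, the second term is at least $2\delta_1$. Otherwise $(v_l)_{l\le L}$ is $\delta_1/2$-far from every accepted word, and the first term is at least $2\gamma_0\delta_1$. Take $\gamma=\gamma_0\delta_1/21$. ∎

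The adversary is not restricted to signs. The next lemma shows that other choices do not help when $r>2$. Let $\beta=\frac{r-2}{2(r-1)}$, with $\beta=1/2$ for $r=\infty$, and define
$$Q(v,u)=\|v\|_\mu^2+\|u\|^2+3u_0^2-\Pi(v,u).$$
By (2),
$$0\le Q(v,u)\le4(\|v\|_\mu^2+\|u\|^2).\tag{3}$$

**Lemma 4.** *Let $Q^*(u)=\max\{Q(v,u):\|v\|_{L_r(\mu)}\le1\}$. If $u$ represents intersecting sets, then $Q^*(u)=6$, and a sign vector attains it. If $u$ represents disjoint sets, or is a difference of two representations, then $Q^*(u)\le6-\beta\gamma/2$.*

*Proof.* Every feasible $v$ has $\|v\|_\mu\le1$. A difference of representations has $u_0=0$ and $\|u\|^2\le4$, so $Q\le5$. For a representation, $Q=5+\|v\|_\mu^2-\Pi$, which settles the intersecting case.

For disjoint sets, let $\bar v$ be the sign vector of $v$, with $\operatorname{sign}0=1$. Since $1/2=\beta+(1-\beta)/r$, Hölder's inequality and concavity give
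$$\|v\|_\mu^2\le\|v\|_{L_1(\mu)}^{2\beta}\le1-2\beta\big(1-\|v\|_{L_1(\mu)}\big).$$
Also $\|v-\bar v\|_\mu^2\le2(1-\|v\|_{L_1(\mu)})$. Therefore $1-\|v\|_\mu^2\ge\beta\|v-\bar v\|_\mu^2$. By Lemma 3,
$$\gamma\le\Pi(\bar v,u)\le2\Pi(v,u)+2\|v-\bar v\|_\mu^2.$$
Combining the last two inequalities gives $6-Q=1-\|v\|_\mu^2+\Pi\ge\beta\gamma/2$. ∎

### A.2 Embedding the Verifier in a Metric

**Parameters.** Let $\eta=\beta\gamma/56$, and let $C_1$ be the absolute constant in (4) below. Choose $c_0\in(0,1/6]$ so that
$$C_1(3c_0)^{1/2-1/r}\le\eta.$$
Set $m=\lfloor c_1R/\log^aR\rfloor$, with $c_1$ small enough that $G\le c_0R$, and take $R_0$ large enough that $m\ge2$. Put
$$A=\lfloor\min\{m/\rho^2,\ c_0d\}\rfloor,\qquad N=Am.$$
Since $m\le G\le c_0d$, we have $A\ge m$. The stated bounds on $N$ follow.

Reserve a *data block* of $d_1=1+A+m\le3c_0d\le d/2$ coordinates. Reserve a disjoint *proof block* of $d_2=G\lfloor d/(2G)\rfloor\in[d/4,d/2]$ coordinates.

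**The data block.** Denote its basis vectors by $e_0$, $(e_i)_{i\in[A]}$ and $(e'_j)_{j\in[m]}$. The points are
$$x_{ij}=\tfrac14(e_0+e_i+e_j'),\qquad (i,j)\in[A]\times[m].$$
Given $I\subseteq[A]\times[m]$, let $U_i=\{j:(i,j)\in I\}$. Define a linear map $T:\mathbb R^d\to\mathbb R^{L+1}$, zero outside the data block, by $Te_0=(4,0,\dots,0)$ and
$$Te_i=\tfrac4{\sqrt L}\big(0;\ \xi_i,\ \xi_i\odot\operatorname{Enc}(U_i),\ 0,\ 0\big),$$
$$Te'_j=\tfrac4{\sqrt L}\big(0;\ 0,\ 0,\ \zeta_j,\ \zeta_j\odot\operatorname{Enc}(\{j\})\big).$$
Then $Tx_{ij}$ represents $(U_i,\{j\})$, and these sets intersect exactly when $(i,j)\in I$.

Choose the masks independently and uniformly. Each of the four sign matrices in $T$, taken separately, has independent uniform entries. By (F3) and the triangle inequality, some choice of masks gives
$$\|T\|_\sigma\le C(1+\sqrt{A/m})\le C_1/\rho.\tag{4}$$
The data-block part of any $\theta\in K$ has Euclidean norm at most $\rho(d_1/d)^{1/2-1/r}$. Hence
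$$\|T\theta\|\le\eta\qquad\text{for all }\theta\in K.\tag{5}$$

**The proof block.** Split it into $J$ groups of sizes $\mu_ld_2$, which are integers. For $z\in\mathbb R^d$, let $(Vz)_l$ be the mean of $z$ on group $l$, divided by $2\varepsilon d_2^{-1/r}$. Then $Vx_{ij}=0$. Jensen's inequality gives
$$\|V\theta\|_{L_r(\mu)}\le1\quad(\theta\in K),\qquad \|Vz\|_\mu^2\le\frac{\|z\|^2}{\rho^2(d_2/d)^{1-2/r}}\le\frac{4\|z\|^2}{\rho^2}.\tag{6}$$
Every sign vector equals $V\theta$ for some $\theta\in K$ supported on the proof block: use entries $\pm2\varepsilon d_2^{-1/r}$.

**The metric.** Define the symmetric matrix $M_I$ by
$$z^TM_Iz=\lambda\,Q(Vz,Tz),\qquad\lambda=\frac{\rho^2}{4(4+C_1^2)\sqrt R}.$$
By (3), (4) and (6), $M_I\succeq0$ and $\|M_I\|_\sigma\le R^{-1/2}$. Its rank is at most $J+L+1\le3G\le R$. Thus $M_I\in\mathcal M_R$.

Let $z$ be one of the points or a difference of two. Since $\sqrt Q$ is a seminorm and $Q^*(Tz)\le6$, equations (3), (5) and (6) give
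$$D^+_{M_I}(z)\le\lambda\big(\sqrt{Q^*(Tz)}+2\eta\big)^2\le\lambda\big(Q^*(Tz)+14\eta\big)=\lambda\big(Q^*(Tz)+\beta\gamma/4\big).$$
For $(i,j)\in I$, a perturbation supported on the proof block gives $D^+_{M_I}(x_{ij})\ge6\lambda$. Lemma 4 now yields all three claims with
$$\Delta=\lambda\beta\gamma/4,\qquad t=6\lambda-\Delta,\qquad B=28/(\beta\gamma),$$
for which $B\Delta=7\lambda\le1$. ∎

## Appendix B: Proof of Theorem 2

In both distributions below, all points have the same label.

**The term $n^{-1/2}$.** Put mass $3/4$ on $0$ and mass $1/4$ on $e/2$, where $e$ is a coordinate vector. The matrix $M=0$ has zero gap. For $M=ee^T$, we have $D^+_M(z)=(|\langle e,z\rangle|+2\varepsilon)^2$. The loss is therefore a constant plus a multiple, at least $\kappa/4$, of $\mathbf 1[x\ne x']$.

Hence $\operatorname{Gap}_n\ge\frac\kappa4\mathbb E(\mathbb EF_n-F_n)_+$, where $F_n$ is the fraction of unequal pairs. This expectation is positive for every $n\ge2$. Since $F_n$ is a nondegenerate U-statistic, the central limit theorem shows that the expectation is at least $c/\sqrt n$.

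**The term containing $\Gamma$.** Let
$$\alpha=\kappa/(96B),\qquad R=\lfloor\min\{k,\rho\sqrt{\alpha n}\}\rfloor.$$
Note that $\Gamma\le\rho\sqrt{\min\{k,\rho\sqrt n\}}$. If $R$ is bounded by a constant depending on $r$ and $\kappa$, then so is $\Gamma$, and the first distribution suffices. We may therefore apply Theorem 1 and assume that $N\ge(64B/\kappa)^2$. We also have $N\le\alpha n$ and
$$\Delta\sqrt N\ge\frac{c\min\{\rho^2\sqrt d,\rho\sqrt R\}}{\log^aR}\ge\frac{c\,\Gamma}{\log^an}.\tag{7}$$

Give $x_0=0$ mass $p_0=1-\alpha$, and give each $x_i$ with $i\ge1$ mass $p_i=\alpha/N$. Let $\hat p$ be the empirical frequencies, and put
$$f_i=p_i-\hat p_i,\qquad I=\{i\ge1:f_i>0\},\qquad Z=\sum_{i\ge1}|f_i|,\qquad Z_+=\sum_{i\in I}f_i.$$
Consider the symmetric kernel
$$H_{ij}=\ell\big(1-D^+_{M_I}(x_i-x_j)\big)-\ell(1-t),\qquad0\le i,j\le N.$$
By Theorem 1, $|H_{ij}|\le B\Delta$. Moreover, $H_{i0}\ge\kappa\Delta$ for $i\in I$, and $H_{i0}\le0$ otherwise.

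Including the diagonal pairs changes the empirical average of $H$ by at most $2B\Delta/n$. Using $|f_0|\le Z$, we obtain
$$\begin{aligned}
\widetilde{\mathcal E}(M_I)-\widetilde{\mathcal E}_n(M_I)
&\ge2\sum_{i,j}H_{ij}f_ip_j-\sum_{i,j}H_{ij}f_if_j-\frac{2B\Delta}n\\
&\ge2(1-\alpha)\kappa\Delta Z_+-B\Delta\Big(2\alpha Z+2|f_0|+4Z^2+\frac2n\Big).
\end{aligned}$$

Let $s=\sqrt{\alpha N/n}$, so that $N/n\le s\le\alpha$. Variance bounds give $\mathbb EZ^2\le s^2$ and $\mathbb E|f_0|\le s/\sqrt N$. For $1/n\le p\le1-1/n$, a binomial variable has mean absolute deviation at least $\sqrt{np(1-p)/2}$ [Berend and Kontorovich, 2013]. Thus $\mathbb EZ_+=\mathbb EZ/2\ge s/4$. Taking expectations,
$$\operatorname{Gap}_n\ge\Delta s\Big(\frac\kappa4-6B\alpha-\frac{4B}{\sqrt N}\Big)\ge\frac{\kappa\Delta s}8.$$
Apply (7) and choose the better of the two distributions. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 3

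We have $h(v)=2\varepsilon\|v\|_{r^*}\le\rho\|v\|$, where the dual exponent $r^*$ lies in $[1,2]$. There is an integrable random vector $\xi$ with $h(v)=\mathbb E|\langle\xi,v\rangle|$. For $r^*=1$, take a scaled random coordinate vector. For $r^*>1$, take scaled independent symmetric $r^*$-stable coordinates.

If $g$ is a standard Gaussian vector, then
$$\omega:=\mathbb E\|M\xi\|=\sqrt{\pi/2}\;\mathbb Eh(Mg)\le2\rho.$$
For $M\ne0$, weighting the law of $M\xi/\|M\xi\|$ by $\|M\xi\|/\omega$ therefore gives
$$h(Mv)=\omega\,\mathbb E_{w\sim\nu}|\langle w,v\rangle|,\tag{8}$$
where $\nu$ is a probability measure on unit vectors in the range of $M$.

### C.1 Proof of Lemma 2

The case $M=0$ adds only the zero function, so assume $M\neq0$. For $\theta\in K$, we have $\theta^TM\theta=\max_{\|u\|\le\rho}(2\theta^TMu-u^TMu)$. Substitute this into $D_M^\pm$ and exchange the optimizations, using the minimax theorem for $D_M^-$. This gives
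$$\Psi_M^\pm(z)=\max_{\|u\|\le\rho}\Big\{\pm2\big[h(M(z+u))-h(Mz)\big]-u^TMu\Big\}.\tag{9}$$

**Sampling.** We apply the empirical method for zonoids [Bourgain et al., 1989] to the increment in (9). Draw $w_1,\dots,w_q$ independently from $\nu$, with $q=\lceil C\rho^4\log n/\upsilon^2\rceil$.

Fix a sample point $z_i$. The functions
$$w\mapsto|\langle w,z_i+u\rangle|-|\langle w,z_i\rangle|,\qquad\|u\|\le\rho,$$
are bounded by $\rho$. By symmetrization and contraction, the expected supremum of their absolute sampling errors is at most $4\rho/\sqrt q$. By McDiarmid's inequality and a union bound, some draw has error at most $C\rho\sqrt{\log n/q}$ for all $i$ and $u$. Replacing $\nu$ by this draw changes (9) by at most $\upsilon$ at every $z_i$.

Let $Y$ be the matrix with rows $w_l/\sqrt q$, so that $\|Y\|_F=1$.

**Reducing the dimension.** In the last term of (9), delete the eigenvalues of $M$ that are at most $\upsilon/\rho^2$. This costs at most $\upsilon$ and leaves rank at most $\rho^4/\upsilon^2\le q$.

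The remaining eigenvectors and the rows of $Y$ all lie in the range of $M$. They are therefore contained in a subspace of dimension $j=\min\{k,2q\}$, and we may restrict $u$ to it. In orthonormal coordinates on this subspace, the approximation to $\Psi_M^\pm(z_i)$ is
$$\max_{u\in\mathbb R^j,\ \|u\|\le\rho}\Big\{\pm\frac{2\omega}{\sqrt q}\big(\|Yz_i+Y'u\|_1-\|Yz_i\|_1\big)-u^TM'u\Big\},\tag{10}$$
where $Y'\in\mathbb R^{q\times j}$ and $M'\in\mathbb R^{j\times j}$ have Frobenius norm at most one.

**Counting.** Expression (10) is $C$-Lipschitz in $(\omega,Y',M')$, which has at most $4qj$ coordinates. A $1/n$-net of these parameters has log-cardinality at most $Cqj\log n$. Expression (10) is also $8\rho$-Lipschitz in $Yz_i$. It remains to approximate every $Yz_i$ within $C\upsilon/\rho$, which we do in two ways.

First, take a $1/n$-net for $Y$. Since $j\le d$, the total log-cardinality is at most
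$$Cqd\log n\le C\rho^4d\log^2n/\upsilon^2.$$

Second, use a singular value decomposition to write $Y=PO$. Here $P\in\mathbb R^{q\times j}$ has orthogonal columns and $\|P\|_F=1$, while $O$ has $j$ orthonormal rows. In particular, $\|Pv\|\le\|v\|_\infty$. By Zhang [2002, Theorem 4], the values of unit linear functionals on $n$ points of the unit ball have an $\ell_\infty$ cover at scale $\tau\in[1/n,1]$ of log-cardinality at most $C\tau^{-2}\log n$.

Apply this to each row of $O$ with $\tau=\upsilon/\rho$. The resulting approximations of $Oz_i$ have norm at most $1+\sqrt j$, so it suffices to approximate $P$ within $1/(n(1+\sqrt j))$. Since $j\le2q\le Cn^2\log n$, the total log-cardinality is at most
$$Cj(q+\rho^2/\upsilon^2)\log n\le Cj\rho^2\log^2n/\upsilon^2.$$
The inequalities $j\le k$ and $j\le2q$ give the other two bounds. ∎

### C.2 Proof of Theorem 3

We bound the three terms of (1) separately. The first is linear in $M$, and $\|zz^T\|_F\le1$, so its complexity is at most $n^{-1/2}$. By (8), $h(Mz)$ is an average of functions $|\langle w,z\rangle|$ with $\|w\|\le2\rho$. Contraction bounds the complexity of the second term by $4\rho/\sqrt n$.

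For the remainder, let $\mathcal N(\upsilon)$ be the size of the cover in Lemma 2. For any $\upsilon_0\ge1/n$, Dudley's inequality bounds its complexity by
$$C\upsilon_0+\frac C{\sqrt n}\int_{\upsilon_0}^{\rho^2}\sqrt{\log\mathcal N(\upsilon)}\,d\upsilon,$$
where the integral is omitted if $\upsilon_0\ge\rho^2$. Use $\upsilon_0=1/n$ with the first two estimates of Lemma 2. Use $\upsilon_0=\max\{1/n,\rho^{3/2}n^{-1/4}\}$ with the third. The best of the three bounds is at most $C/n+C\Gamma\log^{5/2}n/\sqrt n$. Lemma 1 gives the statement about the gap. ∎

## Appendix D: Proof of Theorem 4

Put $N_+=\|M\|_\sigma I-M$ and $N_-=M$, both positive semidefinite. Put $c_+=\rho^2\|M\|_\sigma$ and $c_-=0$. Strong duality for a quadratic function on a Euclidean ball [Boyd and Vandenberghe, 2004, Appendix B] gives
$$D_M^\pm(z)=z^TMz+c_\pm\pm\inf_{t>0}\big\{t\rho^2+(Mz)^T(tI+N_\pm)^{-1}Mz\big\}.$$

Let $H_s=(sI+N_\pm)^{-1}M$, so that $\|H_s\|_F\le1/s$. The expression in braces equals
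$$\int_0^t\rho^2\,ds+\int_t^\infty\|H_sz\|^2\,ds.$$
Since $\|H_sz\|$ is nonincreasing in $s$, the infimum is
$$\int_0^\infty\min\{\rho^2,\|H_sz\|^2\}\,ds.$$

We have $\|Hz\|=\sqrt{\pi/2}\,\mathbb E|\langle H^Tg,z\rangle|$. Arguing as for (8), the class $\{z\mapsto\|Hz\|:\|H\|_F\le1/s\}$ has complexity at most $2/(s\sqrt n)$. The maps $x\mapsto\pm\min\{\rho^2,x^2\}$ are 2-Lipschitz. So for each $s$, the integrands, with either sign, have complexity at most
$$\min\{1,\ 4/(s\sqrt n),\ s^{-2}\}.$$
Integrating, with splits at $n^{-1/2}$ and $n^{1/2}$, gives at most $(2+4\log n)/\sqrt n$. The terms $z^TMz$ and $c_\pm$ each contribute at most $n^{-1/2}$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 5

**Upper bound.** We use Theorem 1 of Srebro et al. [2010]. For a nonnegative loss with bounded range and smoothness, and $n'$ independent examples, it implies the following with probability $1-\delta$. Every hypothesis with zero empirical risk has risk at most
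$$C\big(\overline{\mathfrak R}_{n'}^{\,2}\log^3(2n')+\log(1/\delta)/n'\big),$$
where $\overline{\mathfrak R}$ is the worst-case Rademacher complexity defined with absolute values.

A metric with $\widetilde{\mathcal E}_n(M)=0$ has zero loss on $n'=\lfloor n/2\rfloor$ fixed disjoint pairs, which are independent. Apply the result to the margin, which is $1-D_M^+$ or $D_M^--1$ according to the labels. Margins lie in $[-3,3]$, where $\ell_b$ is 2-smooth and at most 16. As in Lemma 1,
$$\overline{\mathfrak R}_{n'}\le C\big(\mathfrak R_n(\mathcal D^+)+\mathfrak R_n(\mathcal D^-)+n^{-1/2}\big).$$
Theorem 3 gives the claim.

**Lower bound.** Apply Theorem 1 with $R=\lfloor\min\{k,\rho\sqrt n\}\rfloor$. Then $N\le n$ and (7) holds. Give each $x_i$ mass $1/(8n)$, put the remaining mass on $0$, and use one label. With $b=1-t$, the loss of a pair is $(D_M^+-t)_+^2$, so $M=0$ has zero risk.

Let $I$ index the points $x_i$ absent from the sample. In expectation at most $N/8$ of these $N$ points appear. By Markov's inequality, $|I|\ge N/2$ with probability at least $3/4$. Claims 2 and 3 of Theorem 1 give $\widetilde{\mathcal E}_n(M_I)=0$. Claim 1 gives
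$$\widetilde{\mathcal E}(M_I)\ge2\cdot\frac78\cdot\frac{|I|}{8n}\,\Delta^2\ge\frac{N\Delta^2}{16n}.$$
Now apply (7). ∎

## References

- P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.
- P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.
- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 2013.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge, 2004.
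- Q. Cao, Z.-C. Guo, Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 2016.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 2006.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- E. Fischer, L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2006.
- O. Goldreich, O. Meir. A small gap in the gap amplification of assignment testers. Comment 3 on ECCC TR05-046, 2007.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- W. Mustafa, Y. Lei, M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
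- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
- N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- W. Wen, H. Li, H. Chen, R. Wu, L. Wu, L. Zhu. Generalization bounds for adversarial metric learning. *IJCAI*, 2023.
- J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
- D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
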